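# A Short Convergence Proof for Kronecker-structured Sparse Bayesian Learning With Alternating Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of He and Joseph that AM-KroSBL, a sparse Bayesian learning algorithm with a Kronecker-structured prior, converges to the set of stationary points of its cost function. Their proof applies Zangwill's theorem to the inner loop and Wu's theorem to the outer loop. We replace both arguments with one identity for the decrease produced by a single update. The resulting proof is elementary and uses the original assumptions. It also permits any positive number of inner sweeps and shows that the stationarity residuals are square summable. Finally, we examine limit points with zero hyperparameters. There, the derivatives with respect to the nonzero hyperparameters vanish, but the full gradient need not.

## I. Introduction

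Multidimensional signal representations, such as the angular model of a wireless channel with a reflecting surface, lead to linear systems

$$
\boldsymbol y=\boldsymbol H\boldsymbol x+\boldsymbol n,\qquad \boldsymbol H=\otimes_{i=1}^I\boldsymbol H_i\in\mathbb C^{\bar M\times N^I}.\tag{1}
$$

Here, $\boldsymbol n$ is noise, and the support of the sparse vector $\boldsymbol x$ is a Kronecker product of $I$ binary vectors of length $N$. Sparse Bayesian learning (SBL) [1] recovers $\boldsymbol x$ by fitting the variances of a Gaussian prior with the expectation-maximization (EM) method. He and Joseph [2], [3] require these variances to form a Kronecker product and carry out the M-step by alternating minimization (AM). The resulting algorithm is called AM-KroSBL.

Their main guarantee [3, Theorem 1] is that AM-KroSBL approaches the stationary points of the SBL cost. Its proof has two layers. The first checks the hypotheses of Zangwill's theorem [4] to show that the inner loop reaches a stationary point of the EM surrogate. The second uses this fact to check the hypotheses of Wu's theorem on generalized EM [5].

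Several other studies are related. With one sweep per M-step, the algorithm is an expectation/conditional maximization method in the sense of Meng and Rubin [6], whose analysis also builds on Wu's theory. That theory concerns interior points, whereas SBL aims at sparse solutions on the boundary. Chrétien and Hero [7] treat boundary limits when the Kullback–Leibler term of EM is a finite sum of a prescribed form. For unstructured SBL, Ollila *et al.* [8] write EM as a scaled gradient step and note that its boundary fixed points can violate the Karush–Kuhn–Tucker (KKT) conditions. Their convergence guarantees are for other algorithms.

*Our contributions:*

- *Direct proof:* In Sec. III-A, we prove the convergence theorem without a general convergence theorem and without showing that the inner loop solves the M-step.
- *Truncated inner loop:* The same proof covers an M-step that stops after finitely many sweeps, and it gives a rate.
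- *Boundary analysis:* In Sec. III-B, we show that the theorem would be false if stationarity meant a zero gradient on the boundary as well. We also prove that the limit of a convergent run is a KKT point. The direct proof does not depend on this part.

Overall, the proof combines two known ideas. One is the EM inequality [9]. The other comes from iterative proportional fitting [10], where the progress of a scaling step is a divergence between the current and target marginals (see, e.g., [11]). We observe that AM is such a scaling procedure and that its initial marginal errors are exactly the stationarity residuals of the SBL cost. Everything that we use is proved below.

*Notation:* The $j$th entry of $\boldsymbol v$ is $[\boldsymbol v]_j$, and the $j$th column of $\boldsymbol H$ is $\boldsymbol h_j$. Products, quotients, inequalities, and scalar functions of vectors act entrywise. Vectors of length $N^I$ are indexed by $j=(j_1,\dots,j_I)\in\{1,\dots,N\}^I$. The *slice* $(i,n)$ consists of the $K=N^{I-1}$ indices with $j_i=n$, and $\langle\boldsymbol v\rangle_{i,n}$ is the average of $\boldsymbol v$ over this slice.

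## II. Sparse Bayesian Learning With a Kronecker-structured Prior

This section recalls the setting of [3]. The noise follows $\mathcal{CN}(\boldsymbol 0,\sigma^2\boldsymbol I)$. The prior on $\boldsymbol x$ is $\mathcal{CN}(\boldsymbol 0,\operatorname{diag}(\boldsymbol\gamma))$, where $\boldsymbol\gamma=\otimes_{i=1}^I\boldsymbol\gamma_i$ and $\boldsymbol\gamma_i\in\mathbb R^N$. The cost function is $\mathcal L(\{\boldsymbol\gamma_i\})=\ell(\otimes_{i=1}^I\boldsymbol\gamma_i)$, where

$$
\ell(\boldsymbol\gamma)=\log|\boldsymbol\Sigma_y|+\boldsymbol y^{\mathsf H}\boldsymbol\Sigma_y^{-1}\boldsymbol y,\qquad
\boldsymbol\Sigma_y=\sigma^2\boldsymbol I+\boldsymbol H\operatorname{diag}(\boldsymbol\gamma)\boldsymbol H^{\mathsf H}.\tag{2}
$$

Up to a constant, $\ell$ equals $-\log p(\boldsymbol y;\boldsymbol\gamma)$. For $\sigma^2>0$, it is smooth on a neighborhood of $\{\boldsymbol\gamma\ge0\}$. The feasible set is

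$$
\mathcal C=\big\{\{\boldsymbol\gamma_i\}:\ \boldsymbol\gamma_i\ge0\text{ for all }i,\ \|\boldsymbol\gamma_i\|_2=1\text{ for }i<I\big\},
$$

and $\mathcal C_+$ is its subset on which all entries are positive. On $\mathcal C$, we have $\|\boldsymbol\gamma_I\|_2=\|\boldsymbol\gamma\|_2$, so a bound on $\boldsymbol\gamma$ bounds all the factors. We write $\gamma_{i,n}=[\boldsymbol\gamma_i]_n$ and $\partial_{i,n}=\partial/\partial\gamma_{i,n}$. A superscript $(r)$ indicates evaluation at the $r$th iterate.

### A. E-step

Given $\boldsymbol\gamma^{(r)}>0$, the posterior of $\boldsymbol x$ is Gaussian with covariance $\boldsymbol\Sigma_x=[\sigma^{-2}\boldsymbol H^{\mathsf H}\boldsymbol H+\operatorname{diag}(\boldsymbol\gamma^{(r)})^{-1}]^{-1}$. The E-step computes the second moments $[\boldsymbol d^{(r)}]_j=\mathbb E\{|[\boldsymbol x]_j|^2\mid\boldsymbol y;\boldsymbol\gamma^{(r)}\}\ge[\boldsymbol\Sigma_x]_{jj}>0$, which define the surrogate

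$$
Q_r(\boldsymbol\gamma)=\sum_j\left(\log[\boldsymbol\gamma]_j+\frac{[\boldsymbol d^{(r)}]_j}{[\boldsymbol\gamma]_j}\right).\tag{3}
$$

### B. AM-based M-step

The M-step starts from $\{\boldsymbol\gamma_i\}^{(r)}$. One *sweep* updates the factors $i=1,\dots,I$ in turn. Written entrywise, the update of factor $i$ in [3, Eq. (14)] is

$$
\gamma_{i,n}\leftarrow\frac1K\sum_{j:\,j_i=n}\frac{[\boldsymbol d^{(r)}]_j}{\prod_{l\ne i}\gamma_{l,j_l}}=a_n\gamma_{i,n},
\qquad a_n=\langle\boldsymbol d^{(r)}/\boldsymbol\gamma\rangle_{i,n},\tag{4}
$$

for $n=1,\dots,N$, where $\boldsymbol\gamma$ is the current Kronecker product. We call the positive numbers $a_n$ the *multipliers* of the update. After each sweep, the factors are rescaled into $\mathcal C_+$ without changing $\boldsymbol\gamma$.

The next iterate $\{\boldsymbol\gamma_i\}^{(r+1)}$ may be the result of any positive number of sweeps, and this number may depend on $r$. It may also be a limit point of infinitely many sweeps, which is the case analyzed in [3]. As in that analysis, the outer loop runs indefinitely.

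## III. Theoretical Analysis of AM-KroSBL

We first fix the meaning of stationarity. In [3] and [5], stationary points are defined by a vanishing gradient in the interior of the domain, and no definition is given on the boundary. We use

$$
\mathcal S=\big\{\{\boldsymbol\gamma_i\}\in\mathcal C:\ \gamma_{i,n}\,\partial_{i,n}\mathcal L=0\text{ for all }i,n\big\}.\tag{5}
$$

On $\mathcal C_+$, this is exactly the condition $\nabla\mathcal L=\boldsymbol 0$. On all of $\mathcal C$, it says that the gradient with respect to the standard deviations $\sqrt{\gamma_{i,n}}$ vanishes. It matches the convention of Faul and Tipping [12], in which a pruned hyperparameter counts as stationary. We return to the boundary in Sec. III-B.

### A. Convergence to the stationary set

We need two short lemmas. The first is the standard EM inequality, together with its consequence for the gradient.

**Lemma 1.** *For every $\boldsymbol\gamma>0$,*

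$$
\ell(\boldsymbol\gamma)-\ell(\boldsymbol\gamma^{(r)})\le Q_r(\boldsymbol\gamma)-Q_r(\boldsymbol\gamma^{(r)}).\tag{6}
$$

*Moreover, $\boldsymbol\gamma^{(r)}\nabla\ell(\boldsymbol\gamma^{(r)})=\boldsymbol 1-\boldsymbol d^{(r)}/\boldsymbol\gamma^{(r)}$, and*

$$
\gamma_{i,n}^{(r)}\,\partial_{i,n}\mathcal L^{(r)}=K\big(1-\langle\boldsymbol d^{(r)}/\boldsymbol\gamma^{(r)}\rangle_{i,n}\big).\tag{7}
$$

*Proof.* Let $\mathbb E$ denote the posterior expectation under $\boldsymbol\gamma^{(r)}$. Bayes' rule and Jensen's inequality give

$$
\ell(\boldsymbol\gamma)-\ell(\boldsymbol\gamma^{(r)})
=-\log\mathbb E\,\frac{p(\boldsymbol x;\boldsymbol\gamma)}{p(\boldsymbol x;\boldsymbol\gamma^{(r)})}
\le-\mathbb E\log\frac{p(\boldsymbol x;\boldsymbol\gamma)}{p(\boldsymbol x;\boldsymbol\gamma^{(r)})}
=Q_r(\boldsymbol\gamma)-Q_r(\boldsymbol\gamma^{(r)}).
$$

Thus, $\boldsymbol\gamma^{(r)}$ minimizes $Q_r-\ell$ on the open orthant, so $\nabla\ell=\nabla Q_r$ at this point. Differentiating (3) gives the vector identity. Summing it over slice $(i,n)$ gives (7) by the chain rule. ∎

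The second lemma computes the gain of one update. Let $\phi(a)=a-1-\log a$ for $a>0$. Since $\log a\le2(\sqrt a-1)$, we have

$$
\phi(a)\ge(\sqrt a-1)^2.\tag{8}
$$

**Lemma 2.** *The update (4) lowers $Q_r$ by exactly $K\sum_{n=1}^N\phi(a_n)$.*

*Proof.* The update multiplies slice $(i,n)$ of $\boldsymbol\gamma$ by $a_n$. On this slice, the sum of the logarithms in (3) rises by $K\log a_n$, and the sum of the quotients changes from $Ka_n$ to $K$. Adding over $n$ proves the claim. ∎

Lemma 2 also shows that an infinite inner loop is well defined. Each summand in (3) is bounded below and tends to $+\infty$ as $[\boldsymbol\gamma]_j$ tends to $0$ or $\infty$. Hence, within one M-step, the entries of $\boldsymbol\gamma$ stay in a compact subinterval of $(0,\infty)$. The sweeps therefore have limit points, all of which lie in $\mathcal C_+$.

**Theorem 1** (cf. [3, Theorem 1])**.** *Suppose that i) $\sigma^2>0$, ii) no column of $\boldsymbol H$ is zero, and iii) $\{\boldsymbol\gamma_i\}^{(1)}\in\mathcal C_+$. Then the iterates of AM-KroSBL are bounded and converge to the set $\mathcal S$ of stationary points of $\mathcal L$. In particular, $\nabla\mathcal L=\boldsymbol 0$ at every limit point in $\mathcal C_+$. Furthermore, for all $i$ and $n$,*

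$$
\sum_{r=1}^\infty\big(\gamma_{i,n}^{(r)}\,\partial_{i,n}\mathcal L^{(r)}\big)^2<\infty.\tag{9}
$$

*Proof.* See Appendix A. ∎

These are the assumptions of [3], since finitely many nonzero columns have norms above a common $\epsilon>0$. The bound (9) is an additional conclusion. It implies that the smallest residual norm among the first $R$ iterates is $O(R^{-1/2})$.

The idea of the proof is as follows. The cost can fall only by a finite total amount, so Lemma 2 forces the multipliers to approach one. The multipliers of the first sweep are then close to the averages in (7), so the residuals vanish. Later sweeps only lower $Q_r$ further, which is why we never need to know where they lead.

### B. Limit points on the boundary

Our first result shows that (5) cannot be replaced by $\nabla\mathcal L=\boldsymbol 0$ on the boundary, whatever the dictionary.

**Proposition 1.** *Under assumptions i) and ii), if $\|\boldsymbol y\|_2<\sigma$, then $\nabla\mathcal L$ vanishes nowhere on $\mathcal C$.*

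*Proof.* For $\boldsymbol\gamma\ge0$, we have $\boldsymbol y^{\mathsf H}\boldsymbol\Sigma_y^{-1}\boldsymbol y\le\|\boldsymbol y\|_2^2/\sigma^2<1$. By the Cauchy–Schwarz inequality,

$$
[\nabla\ell]_j=\boldsymbol h_j^{\mathsf H}\boldsymbol\Sigma_y^{-1}\boldsymbol h_j-|\boldsymbol h_j^{\mathsf H}\boldsymbol\Sigma_y^{-1}\boldsymbol y|^2
\ge\boldsymbol h_j^{\mathsf H}\boldsymbol\Sigma_y^{-1}\boldsymbol h_j\,\big(1-\boldsymbol y^{\mathsf H}\boldsymbol\Sigma_y^{-1}\boldsymbol y\big)>0.
$$

On $\mathcal C$, the first $I-1$ factors are nonnegative and nonzero. Hence, $\partial_{I,n}\mathcal L=\sum_{j:\,j_I=n}[\nabla\ell]_j\prod_{l<I}\gamma_{l,j_l}>0$. ∎

One can instead ask about the signs of the derivatives at zero hyperparameters, a question that [3] does not address.

**Proposition 2.** *Under the assumptions of Theorem 1, $\limsup_{r\to\infty}\partial_{i,n}\mathcal L^{(r)}\ge0$ for all $i$ and $n$. Consequently, if the iterates converge to a point, it satisfies the KKT conditions $\partial_{i,n}\mathcal L\ge0$ and $\gamma_{i,n}\,\partial_{i,n}\mathcal L=0$. The iterates do converge if one of their limit points is isolated in $\mathcal S$.*

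*Proof.* See Appendix B. ∎

We do not prove the sign condition at every limit point of a nonconvergent run, nor do we rule out such runs. Theorem 1 applies to them regardless.

## IV. Conclusion

We proved the convergence theorem for AM-KroSBL from the EM inequality and the exact gain of one AM update. The argument needs neither Zangwill's nor Wu's theorem, and one sweep per M-step is enough. We also showed that the full gradient need not vanish at sparse limits and that convergent runs end at KKT points. Whether every run converges to a single point is left for future work.

## Appendix A: Proof of Theorem 1

Let $\delta_r=\mathcal L^{(r)}-\mathcal L^{(r+1)}$. We add Lemma 2 over the updates of the $r$th M-step, using the continuity of $Q_r$ if there are infinitely many. Together with (6), this gives

$$
\delta_r\ge Q_r(\boldsymbol\gamma^{(r)})-Q_r(\boldsymbol\gamma^{(r+1)})=K\sum_a\phi(a)\ge0,\tag{10}
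$$

where $a$ runs over all multipliers of that M-step. Since $\boldsymbol\Sigma_y\succeq\sigma^2\boldsymbol I+[\boldsymbol\gamma]_j\boldsymbol h_j\boldsymbol h_j^{\mathsf H}$, we obtain, for every $j$,

$$
\mathcal L^{(1)}\ge\mathcal L^{(r)}\ge\bar M\log\sigma^2+\log\big(1+\sigma^{-2}\|\boldsymbol h_j\|_2^2\,[\boldsymbol\gamma^{(r)}]_j\big).\tag{11}
$$

Thus, the iterates are bounded and $\sum_r\delta_r<\infty$.

Take $r$ large enough that $\delta_r<1$. By (8) and (10), every multiplier of the $r$th M-step lies between $(1-\sqrt{\delta_r})^2$ and $(1+\sqrt{\delta_r})^2$. Let $\boldsymbol\gamma$ be the Kronecker product just before factor $i$ is updated in the first sweep, and write

$$
\boldsymbol d^{(r)}/\boldsymbol\gamma^{(r)}=(\boldsymbol\gamma/\boldsymbol\gamma^{(r)})\,(\boldsymbol d^{(r)}/\boldsymbol\gamma).
$$

Each entry of $\boldsymbol\gamma/\boldsymbol\gamma^{(r)}$ is a product of $i-1$ multipliers. The vector $\boldsymbol d^{(r)}/\boldsymbol\gamma$ is positive, and by (4) its average over slice $(i,n)$ is one more multiplier. Therefore,

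$$
(1-\sqrt{\delta_r})^{2i}\le\langle\boldsymbol d^{(r)}/\boldsymbol\gamma^{(r)}\rangle_{i,n}\le(1+\sqrt{\delta_r})^{2i}.\tag{12}
$$

By (7), we get $\gamma_{i,n}^{(r)}\,\partial_{i,n}\mathcal L^{(r)}=O(\sqrt{\delta_r})$, which proves (9).

The functions $\gamma_{i,n}\,\partial_{i,n}\mathcal L$ are continuous on the closed set $\mathcal C$, so every limit point belongs to $\mathcal S$. As the iterates are bounded, their distance to $\mathcal S$ tends to zero. ∎

## Appendix B: Proof of Proposition 2

The proof follows a principle familiar from EM for emission tomography [13]: a coordinate whose derivative stays negative cannot be driven to zero. We apply it to the geometric mean of a slice.

Put $\boldsymbol w=\boldsymbol d^{(r)}/\boldsymbol\gamma^{(r)}$. For any $\boldsymbol\gamma$ visited in the $r$th M-step, put $\boldsymbol\rho=\boldsymbol\gamma^{(r)}/\boldsymbol\gamma$ and $s=\|\log\boldsymbol\rho\|_\infty$.

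We first show that $\boldsymbol\rho\to\boldsymbol 1$ as $r\to\infty$, uniformly over the M-step. The inequality $Q_r(\boldsymbol\gamma)\le Q_r(\boldsymbol\gamma^{(r)})$ rearranges to

$$
\boldsymbol w^{\mathsf T}\phi(\boldsymbol\rho)\le(\boldsymbol 1-\boldsymbol w)^{\mathsf T}\log\boldsymbol\rho.\tag{13}
$$

The vector $\log\boldsymbol\rho$ lies in the span of the indicator vectors of the slices. By (12), the orthogonal projection of $\boldsymbol 1-\boldsymbol w$ onto this span tends to zero. So the right side of (13) is at most $\varepsilon_rs$, where $\varepsilon_r\to0$ depends only on $r$.

For the left side, the inequality $[\boldsymbol\Sigma_x]_{jj}\ge1/[\boldsymbol\Sigma_x^{-1}]_{jj}$ and (11) give a constant $c>0$ such that

$$
[\boldsymbol w]_j\ge\big(1+\sigma^{-2}\|\boldsymbol h_j\|_2^2\,[\boldsymbol\gamma^{(r)}]_j\big)^{-1}\ge c.
$$

Since $\phi(e^s)\ge\phi(e^{-s})$, it follows that $c\,(e^{-s}-1+s)\le\varepsilon_rs$. The ratio $(e^{-s}-1+s)/s$ is positive and increasing for $s>0$, so $s\to0$ uniformly.

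Now suppose that $\limsup_r\partial_{i,n}\mathcal L^{(r)}<0$, and let $P(\boldsymbol\gamma)=\langle\log\boldsymbol\gamma\rangle_{i,n}$. By (9), $\gamma_{i,n}^{(r)}\to0$. The other factors are bounded, so $P(\boldsymbol\gamma^{(r)})\to-\infty$.

Consider any sweep of the $r$th M-step, and let $\boldsymbol\gamma$ be the product just after factor $i$ is updated. Then $\langle\boldsymbol w\boldsymbol\rho\rangle_{i,n}=\langle\boldsymbol d^{(r)}/\boldsymbol\gamma\rangle_{i,n}=1$. Hence, for large $r$,

$$
\begin{aligned}
P(\boldsymbol\gamma^{(r)})-P(\boldsymbol\gamma)=\langle\log\boldsymbol\rho\rangle_{i,n}
&\le\langle\boldsymbol\rho\rangle_{i,n}-1=\langle\boldsymbol\rho(\boldsymbol 1-\boldsymbol w)\rangle_{i,n}\\
&=K^{-1}\gamma_{i,n}^{(r)}\big(\partial_{i,n}\mathcal L^{(r)}+o(1)\big)\le0.
\end{aligned}
$$

The last equality uses (7), the limit $\boldsymbol\rho\to\boldsymbol 1$, and the fact that the entries of $\boldsymbol 1-\boldsymbol w=\boldsymbol\gamma^{(r)}\nabla\ell(\boldsymbol\gamma^{(r)})$ on this slice are $O(\gamma_{i,n}^{(r)})$.

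After any update, the average of all entries of $\boldsymbol d^{(r)}/\boldsymbol\gamma$ equals one. Each remaining update of the sweep thus has $\sum_ma_m=N$, and it changes $P$ by

$$
N^{-1}\sum_m\log a_m=-N^{-1}\sum_m\phi(a_m).
$$

By (10), these updates together lower $P$ by at most $\delta_r$. So $P\ge P(\boldsymbol\gamma^{(r)})-\delta_r$ at the end of every sweep, and therefore also at $\boldsymbol\gamma^{(r+1)}$. As $\sum_r\delta_r<\infty$, the sequence $P(\boldsymbol\gamma^{(r)})$ is bounded below, which is a contradiction. This proves the first claim, and the second follows from continuity and Theorem 1.

Finally, on $\mathcal C_+$ we have $\gamma_{I,n}^2=K\langle\boldsymbol\gamma^2\rangle_{I,n}$ and $\gamma_{i,n}^2=K\langle\boldsymbol\gamma^2\rangle_{i,n}/\|\boldsymbol\gamma\|_2^2$ for $i<I$. Thus, $\boldsymbol\gamma^{(r+1)}/\boldsymbol\gamma^{(r)}\to\boldsymbol 1$ implies $\gamma_{i,n}^{(r+1)}/\gamma_{i,n}^{(r)}\to1$, and the steps between iterates tend to zero.

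Let a limit point be isolated in $\mathcal S$, and take any closed ball centered at it that contains no other point of $\mathcal S$. If the iterates left this ball infinitely often, their vanishing steps would produce a limit point on its surface, contrary to Theorem 1. Hence, the iterates converge to the center. ∎
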